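# CONVERGENCE OF THE GENERAL MODULUS-BASED MATRIX SPLITTING METHOD BEYOND H-SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wu and Li [J. Appl. Anal. Comput. 15 (2025) 951–957] proved that the general modulus-based matrix splitting (GMMS) method converges for $H$-splittings $A\Omega_1=M-N$ of $H_+$-matrices, under a lower bound on the parameter matrix $\Omega_2$. We improve this theorem in two ways. First, we remove the $H$-splitting hypothesis. If $A$ and $M$ are each diagonally stable (for example, $H_+$-matrices or positive definite), the method converges linearly for all $\Omega_2$ above an explicit bound, although the iteration need not be a contraction in any norm. If $M$ is triangular, symmetric or a $Z$-matrix, the assumption on $M$ is also necessary for convergence with all large $\Omega_2$. Second, we lower the bound on $\Omega_2$ for $H$-splittings. If $N$ has zero diagonal, the new bound is the best possible in terms of the diagonal entries and the weighted absolute row sums.

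**Keywords** Linear complementarity problems, GMMS method, diagonal stability, convergence.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$w:=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0.$$

Let $\Omega_1,\Omega_2$ be positive diagonal matrices. Throughout, we write

$$B=A\Omega_1=M-N,\qquad \Omega=\Omega_2=\operatorname{diag}(\omega_i),$$

where $B=(b_{ij})$, $M=(m_{ij})$, $N=(n_{ij})$ and $\det M\ne0$. The substitution $z=\Omega_1(|x|+x)$, $w=\Omega(|x|-x)$ leads to the GMMS method of Li [6], which extends the method of Bai [1].

**Method 1.1.** [6] Starting from $x^{(0)}\in\mathbb R^n$, solve

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-B)|x^{(k)}|-q,\qquad k=0,1,\dots,\tag{1.1}$$

and put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.

A solution $(z^*,w^*)$ gives the fixed point $x^*=\frac12(\Omega_1^{-1}z^*-\Omega^{-1}w^*)$ of (1.1), and $x^{(k)}\to x^*$ implies $z^{(k)}\to z^*$. We call the method *globally convergent* if $z^{(k)}$ tends to a solution for every $q$ and every $x^{(0)}$.

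We use the following terminology. A $Z$-matrix has nonpositive off-diagonal entries, and it is a nonsingular $M$-matrix if it has a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is an $H_+$-matrix if its diagonal part $D_A$ is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. A splitting $M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix. A $P$-matrix has positive principal minors. The matrix $A$ is *diagonally stable* if, for some positive diagonal $R$, $v^TRAv>0$ for all $v\ne0$.

SDD means strictly diagonally dominant by rows. Further, $\rho$ is the spectral radius, $\|\cdot\|$ is the Euclidean or spectral norm, $e=(1,\dots,1)^T$ and $t_\pm=\max\{\pm t,0\}$. Inequalities, moduli and positive and negative parts are taken entrywise.

**Lemma 1.1.** [2] *If $G\ge0$ and $Gv<v$ for some $v>0$, then $\rho(G)<1$. A nonsingular $Z$-matrix with nonnegative principal minors is a nonsingular $M$-matrix. Every nonsingular $M$-matrix is diagonally stable.*

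**Lemma 1.2.** [3, Section 3.3] *The following are equivalent: $A$ is a $P$-matrix; no $v\ne0$ satisfies $v_i(Av)_i\le0$ for all $i$; LCP$(q,A)$ has a unique solution for every $q$.*

Thus diagonally stable matrices are $P$-matrices. They include all positive definite matrices, symmetric or not. They also include all $H_+$-matrices, since for these $v^TRAv\ge|v|^TR\langle A\rangle|v|$. If $A$ is diagonally stable with scaling $R$, then so is $B$, with scaling $\Omega_1R$.

For $H_+$-matrices, the convergence theory of [1] was extended by Zhang and Ren [11] and by Li [6]. Liu, Wu and Li then obtained the following result.

**Theorem 1.1.** [7, Theorem 2.1] *Let $A$ be an $H_+$-matrix, $B=M-N$ an $H$-splitting, and $V$ a positive diagonal matrix for which $(\langle M\rangle-|N|)V$ is SDD. Method 1.1 is globally convergent if*

$$\Omega e>D_Be-\tfrac12V^{-1}(\langle B\rangle+\langle M\rangle-|N|)Ve.\tag{1.2}$$

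Their argument bounds one step of the iteration by the matrix

$$T=(\Omega+\langle M\rangle)^{-1}(|N|+|\Omega-B|).$$

A sharper one-step criterion, valid when $A$ is a $P$-matrix, is

$$\rho(\widehat T)<1,\qquad \widehat T=|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-B)|;\tag{1.3}$$

see [8, Theorem 4.1] for a recent statement. These criteria, like the norm conditions in [1], make the iteration a contraction in some norm.

Our aim is to go beyond such estimates. Theorem 2.1 proves convergence for large $\Omega$ whenever $A$ and $M$ are diagonally stable, with no relation assumed between them. Theorem 2.2 and Corollary 2.2 contain Theorem 1.1 and lower the bound (1.2). Theorem 2.3 shows that, when $D_N=0$, the new bound is optimal for the row data that it uses.

Telescoping inequalities for monotone nonlinearities and small-gain arguments come from control theory [4, 10], and were applied to optimization algorithms in [5]. Inequalities (2.1)–(2.3) below are of this classical type. Inequality (2.4), which makes Theorem 2.1 possible, uses the particular shape of the modulus. Other inequalities special to the function $t_+$ are studied in [9].

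## 2. Main results

For a fixed point $x^*$ and consecutive iterates $x,x'$, put

$$\varepsilon=x-x^*,\qquad\varepsilon'=x'-x^*,\qquad y=|x|-|x^*|,\qquad \delta=x'_+-x_+,$$

$$u=\varepsilon+y=2(x_+-x_+^*),\qquad d=\varepsilon'-\varepsilon,\qquad \xi=\varepsilon'+y,\qquad\eta=\varepsilon'-y.$$

Then $|y|\le|\varepsilon|$, $\xi=u+d$ and $u+\eta=\varepsilon+\varepsilon'$.

We begin with the scalar case. For $x^*\in\mathbb R$, define

$$\varphi(t)=(t_+-x_+^*)^2+2x_+^*t_-,\qquad \psi(t)=(t_--x_-^*)^2+2x_-^*t_+,$$

$$\chi(t)=\varphi(t)+2(t+2x_-^*)_-^2.$$

These functions are nonnegative and vanish at $x^*$. They satisfy

$$\varphi(t)+\psi(t)=(t-x^*)^2\le\chi(t)+\psi(t)\le3(t-x^*)^2.$$

**Lemma 2.1.** *For all real numbers $x^*,x,x'$,*

$$\xi\eta\ge\varepsilon'^2-\varepsilon^2,\tag{2.1}$$

$$\xi d\ge\varphi(x')-\varphi(x),\tag{2.2}$$

$$\eta d\ge\psi(x')-\psi(x)+\delta^2,\tag{2.3}$$

$$\eta u+2\eta^2\ge\chi(x')-\chi(x).\tag{2.4}$$

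**Proof.** Inequality (2.1) follows from $\xi\eta=\varepsilon'^2-y^2$. Since $\varphi(t)=t_+^2-2x_+^*t+(x_+^*)^2$, we have

$$\pi:=\varphi(x')-\varphi(x)-ud=\delta^2+2x_+x'_-,\qquad d^2=\pi+(x'_--x_-)^2+2x_-x'_+.$$

Hence $\delta^2\le\pi\le d^2$. Now (2.2) follows from $\xi d=ud+d^2$, and (2.3) from

$$\eta d=\varepsilon'^2-\varepsilon^2-ud=\psi(x')-\psi(x)+\pi.$$

For (2.4), let $a=2x_-^*$ and $\chi_0(t)=t_+^2+2(t+a)_-^2$. We have $\eta=x'-|x|+a$ and $ax_+^*=0$, so $x_+^*\eta\le x_+^*d$. It therefore suffices to prove

$$\chi_0(x')\le\chi_0(x)+2x_+\eta+2\eta^2.\tag{2.5}$$

Let $r$ be the distance from $x$ to $[-a,0]$. Then $r\le|x|\le r+a$, which gives $x'\le r+\eta\le x'+a$. Consequently,

$$\chi_0(x')\le(r+\eta)_+^2+2(r+\eta)_-^2,\qquad\text{and}\qquad (r+\eta)_-\le|\eta|.$$

**Case (I).** If $x\ge0$, then $r=x$, and the right side of (2.5) is $(r+\eta)^2+\eta^2$. This is at least $(r+\eta)_+^2+2(r+\eta)_-^2$.

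**Case (II).** If $x<0$, the right side of (2.5) is $2r^2+2\eta^2$. It bounds both $(r+\eta)_+^2$ and $2(r+\eta)_-^2$, and one of these two terms is zero. □

Subtracting the fixed point equation from (1.1) gives the vector identity

$$\Omega\eta+Md+Bu=0.\tag{2.6}$$

We can now prove the first main result.

**Theorem 2.1.** *Let $A$ and $M$ be diagonally stable. Choose positive diagonal matrices $R,S\le I$ and numbers $\gamma,L>0$ such that*

$$v^TRBv\ge\gamma\|v\|^2,\quad v^TSMv\ge\gamma\|v\|^2\quad(v\in\mathbb R^n),\qquad \|B\|,\|M\|\le L,$$

*and let $\kappa=\|S^{-1}\|$. If*

$$\Omega\ge\omega_0I,\qquad \omega_0=(4+2\kappa)\frac{L^2}{\gamma},\tag{2.7}$$

*then Method 1.1 is globally convergent. More precisely, for every $q$ and $x^{(0)}$,*

$$\|x^{(k)}-x^*\|^2\le\frac{4\|\Omega\|}{L}\Big(1-\frac{\gamma}{44\|\Omega\|}\Big)^k\|x^{(0)}-x^*\|^2.$$

**Proof.** Let $R=\operatorname{diag}(r_i)$ and $S=\operatorname{diag}(s_i)$. Taking $v$ to be a coordinate vector gives $r_i,s_i\ge\gamma/L$. Since $\kappa\ge1$, it follows that

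$$\gamma\le L,\qquad\omega_0\ge6L,\qquad\omega_ir_i\ge6L,\qquad\omega_is_i\ge6L.$$

In particular, $\Omega+M$ is nonsingular. The fixed point $x^*$ exists by Lemma 1.2.

Let $K=RM+B^TS$, so that $\|K\|\le2L$. With $\chi_i,\psi_i$ the functions belonging to $x_i^*$, define

$$W_0(x)=\sum_i\omega_i\big(r_i\chi_i(x_i)+s_i\psi_i(x_i)\big)+u^TK\varepsilon,\qquad W(x)=W_0(x)-\frac{2\kappa L^2}{\omega_0}\|\varepsilon\|^2.$$

The sum lies between $6L\|\varepsilon\|^2$ and $3\|\Omega\|\|\varepsilon\|^2$. Also $|u^TK\varepsilon|\le4L\|\varepsilon\|^2$ and $2\kappa L^2/\omega_0\le L$. Hence

$$L\|\varepsilon\|^2\le W(x)\le4\|\Omega\|\,\|\varepsilon\|^2.\tag{2.8}$$

Consider one step $x\mapsto x'$, and put $E=(\|u\|^2+\|d\|^2)^{1/2}$. By (2.6), $\|\Omega\eta\|\le\sqrt2LE$, so $\|\eta\|\le E/4$. Therefore

$$2\|\varepsilon\|^2+2\|\varepsilon'\|^2=\|d\|^2+\|u+\eta\|^2\le(E+\|\eta\|)^2\le\tfrac{25}{16}E^2.\tag{2.9}$$

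Multiplying (2.6) by $(Ru+Sd)^T$ gives

$$u^TR\Omega\eta+d^TS\Omega\eta+u^TKd=-u^TRBu-d^TSMd\le-\gamma E^2.$$

During the step, $u$ changes by $2\delta$, so $u^TK\varepsilon$ changes by $u^TKd+2\delta^TK\varepsilon'$. Applying (2.3) and (2.4) to each component, we obtain

$$W_0(x')-W_0(x)\le-\gamma E^2+2\eta^TR\Omega\eta+2\delta^TK\varepsilon'-\delta^TS\Omega\delta.$$

The last three terms satisfy

$$2\eta^TR\Omega\eta\le\frac{2\|\Omega\eta\|^2}{\omega_0}\le\frac{4L^2}{\omega_0}E^2,$$

$$2\delta^TK\varepsilon'-\delta^TS\Omega\delta\le4L\|\delta\|\|\varepsilon'\|-\frac{\omega_0}{\kappa}\|\delta\|^2\le\frac{4\kappa L^2}{\omega_0}\|\varepsilon'\|^2.$$

Using (2.9) twice, we conclude that

$$\begin{aligned}W(x')-W(x)&\le-\gamma E^2+\frac{4L^2}{\omega_0}E^2+\frac{2\kappa L^2}{\omega_0}\big(\|\varepsilon\|^2+\|\varepsilon'\|^2\big)\\&\le-\gamma\Big(1-\frac{4+25\kappa/16}{4+2\kappa}\Big)E^2\le-\frac{7\gamma}{96}E^2\le-\frac{\gamma}{11}\|\varepsilon\|^2.\end{aligned}$$

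By (2.8), $W(x')\le\big(1-\gamma/(44\|\Omega\|)\big)W(x)$. Iterating this inequality and using (2.8) again proves the theorem. □

Every triangular matrix with positive diagonal is an $H_+$-matrix. For diagonally stable $A$, Theorem 2.1 therefore covers the Jacobi, Gauss–Seidel, SOR and AOR splittings, with any positive relaxation parameter and any real acceleration parameter.

For converse statements, we adapt the usual construction of two solutions of an LCP whose matrix is not a $P$-matrix [3].

**Lemma 2.2.** *Suppose that $\Omega+M$ is nonsingular and that $M^{-1}(\Omega+N)$ is not a $P$-matrix. Then, for some $q$ and $x^{(0)}$, the sequence $z^{(k)}$ alternates between two different vectors.*

**Proof.** By Lemma 1.2, there are $v\ne0$ and $p$ with $Mp=(\Omega+N)v$ and $v_ip_i\le0$ for all $i$. Put $x=v_+-p_+$ and $x'=v_--p_-$. Then $x_+-x'_+=v$ and $x_--x'_-=p$.

Let $\Phi(x)=Nx+(\Omega-B)|x|$. The expression

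$$(\Omega+M)x+\Phi(x)=2(\Omega+N)x_+-2Mx_-$$

has the same value at $x$ and at $x'$. We may therefore set

$$q=\Phi(x)-(\Omega+M)x'=\Phi(x')-(\Omega+M)x.$$

For this $q$, (1.1) interchanges $x$ and $x'$. The corresponding vectors $z$ differ by $2\Omega_1v\ne0$. □

**Corollary 2.1.** *Let $A$ be diagonally stable, and let the nonsingular matrix $M$ be triangular, symmetric or a $Z$-matrix. The following are equivalent.*

*(i) There is $\omega_0>0$ such that Method 1.1 is globally convergent for every $\Omega\ge\omega_0I$.*

*(ii) $M$ is diagonally stable.*

*(iii) $M$ is a $P$-matrix.*

**Proof.** By Theorem 2.1 and Lemma 1.2, (ii) implies (i) and (iii). If all principal minors of $M$ are nonnegative, then $M$ is triangular with positive diagonal, symmetric positive definite, or a nonsingular $M$-matrix. In each case (ii) holds. In particular, (iii) implies (ii).

It remains to show that (i) fails if $M$ has a negative principal minor. By Jacobi's formula for the minors of an inverse, $M^{-1}$ then has one too. Once $\min_i\omega_i$ is large enough, so does $M^{-1}(I+N\Omega^{-1})$, and hence so does $M^{-1}(\Omega+N)$. Lemma 2.2 now excludes (i). □

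Next, we turn to small $\Omega$. Here we estimate each component of the error over many iterations at once.

**Lemma 2.3.** *Let $\omega,m,b>0$, $\sigma=m-b$ and $g=\min\{b,m,\omega+\sigma\}>0$. Let $x^{(-1)}=x^*,x^{(0)},\dots,x^{(\ell+1)}$ be real numbers. Regard $\varepsilon,\varepsilon',y,u,d,\xi,\eta$ as vectors in $\mathbb R^{\ell+2}$, with entries formed from the pairs $(x^{(k)},x^{(k+1)})$, $-1\le k\le\ell$. Then $f=\omega\eta+md+bu$ satisfies*

$$\max\{\|u\|,\|d\|\}\le\frac{\|f\|}{g},\qquad\|\xi\|\le\frac{g+\sigma_-}{bg}\|f\|.$$

**Proof.** Sum (2.1)–(2.3) and the scalar identity $(\xi+\eta)d=d^2+\varepsilon'^2-\varepsilon^2$ over $k$. Since $x^{(-1)}=x^*$, this gives

$$\xi^T\eta\ge0,\qquad\xi^Td\ge0,\qquad\eta^Td\ge0,\qquad\xi^Td+\eta^Td\ge\|d\|^2.\tag{2.10}$$

Also $\|y\|\le\|\varepsilon\|\le\|\varepsilon'\|$. Put $t=\min\{\omega,b\}$, so that $g=\min\{b,t+\sigma\}$. From $f=\omega\eta+b\xi+\sigma d$ and (2.10), we get

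$$f^Td\ge(t+\sigma)\|d\|^2\ge g\|d\|^2,\qquad f^T\xi\ge b\|\xi\|^2-\sigma_-\|d\|\|\xi\|.$$

The bounds for $d$ and $\xi$ follow by the Cauchy–Schwarz inequality. For $u$ there are two cases.

**Case (I).** Let $\sigma\ge0$. Then $t\le g\le t+\sigma$ and $g\le b$. By (2.10),

$$\begin{aligned}\|f\|^2&\ge b^2\|\xi\|^2+\omega^2\|\eta\|^2+(\sigma^2+2\sigma t)\|d\|^2\\&\ge t^2\big(\|\xi\|^2+\|\eta\|^2\big)+(g^2-t^2)\big(\|\xi\|^2+\|d\|^2\big).\end{aligned}$$

Here $\|\xi\|^2+\|\eta\|^2=2\|\varepsilon'\|^2+2\|y\|^2\ge\|u\|^2$, and $\|\xi\|^2+\|d\|^2\ge\|\xi-d\|^2=\|u\|^2$. Thus $\|f\|\ge g\|u\|$.

**Case (II).** Let $\sigma<0$. Since $f=(\omega+m)\varepsilon'-\sigma\varepsilon-(\omega-b)y$,

$$\|f\|\ge(\omega+m-|\sigma|-|\omega-b|)\|\varepsilon'\|=2g\|\varepsilon'\|\ge g\|u\|.\qquad\square$$

For $i\ne j$, define

$$c_{ij}=\tfrac12(|b_{ij}|+|m_{ij}|-|n_{ij}|).$$

This is the distance from $0$ to the interval with endpoints $b_{ij}$ and $m_{ij}$.

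**Theorem 2.2.** *Let $A$ and $M$ be $H_+$-matrices, and suppose that $\omega_j+n_{jj}>0$ for all $j$. Put*

$$g_j=\min\{b_{jj},m_{jj},\omega_j+n_{jj}\},\qquad h_j=\frac{g_j+(n_{jj})_-}{b_{jj}g_j},$$

*and let $G$ be the matrix with zero diagonal and*

$$G_{ij}=c_{ij}h_j+\frac{|n_{ij}|}{g_j}\qquad(i\ne j).$$

*If $\rho(G)<1$, then Method 1.1 is globally convergent, and the convergence is $R$-linear.*

**Proof.** The matrix $\Omega+M$ is an $H_+$-matrix, so it is nonsingular. Fix $\ell\ge0$ and set $x^{(-1)}=x^*$. Apply Lemma 2.3 to the $j$th components, with $(\omega,m,b)=(\omega_j,m_{jj},b_{jj})$. Denote the resulting vectors by $u_j,d_j,\xi_j,\eta_j,f_j$.

For $i\ne j$, let $t$ be the point between $b_{ij}$ and $m_{ij}$ that is nearest to $0$. Then $|t|=c_{ij}$ and $|m_{ij}-t|+|b_{ij}-t|=|n_{ij}|$. Hence

$$\|m_{ij}d_j+b_{ij}u_j\|=\|t\xi_j+(m_{ij}-t)d_j+(b_{ij}-t)u_j\|\le G_{ij}\|f_j\|.$$

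The first entry of $f_i$ is $(\omega_i+m_{ii})(x_i^{(0)}-x_i^*)$. By (2.6), its other entries agree with those of $-\sum_{j\ne i}(m_{ij}d_j+b_{ij}u_j)$. So the vector $F=(\|f_i\|)_i$ satisfies

$$F\le GF+(\Omega+D_M)|x^{(0)}-x^*|.$$

Since $(I-G)^{-1}\ge0$, we get $F\le(I-G)^{-1}(\Omega+D_M)|x^{(0)}-x^*|$ for every $\ell$.

By Lemma 2.3, the norms of $u_j,d_j,\xi_j$ are bounded by fixed multiples of $\|f_j\|$. The same then holds for $\eta_j=(f_j-m_{jj}d_j-b_{jj}u_j)/\omega_j$ and for $\varepsilon_j'=(\xi_j+\eta_j)/2$. Let $\Sigma_k=\sum_{l\ge k}\|x^{(l)}-x^*\|^2$. Letting $\ell\to\infty$ gives $\Sigma_0\le C\|x^{(0)}-x^*\|^2$, with $C>1$ independent of $x^{(0)}$.

Restarting the iteration at $x^{(k)}$ gives $\Sigma_k\le C(\Sigma_k-\Sigma_{k+1})$. Thus $\Sigma_{k+1}\le(1-1/C)\Sigma_k$. □

For $H_+$-matrices $A$ and $M$, Theorem 2.2 applies whenever $\rho(T)<1$. Indeed, the vector $v=(I-T)^{-1}(\Omega+\langle M\rangle)^{-1}e$ is then positive and satisfies $(\Omega+\langle M\rangle-|N|-|\Omega-B|)v>0$. Written by rows, this gives

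$$\sum_{j\ne i}(c_{ij}+|n_{ij}|)v_j<\big(\min\{\omega_i,b_{ii}\}-(n_{ii})_-\big)v_i\le g_iv_i.$$

Hence $g_i>0$. Since $h_jg_j\le1$, Lemma 1.1 applied to the vector $(g_iv_i)_i$ gives $\rho(G)<1$.

To obtain a bound of the form (1.2), fix a positive diagonal matrix $V=\operatorname{diag}(v_i)$ and put

$$\beta_i=\sum_{j\ne i}c_{ij}\frac{v_j}{v_i},\qquad\mu_i=\sum_{j\ne i}|m_{ij}|\frac{v_j}{v_i},\qquad\nu_i=\sum_{j\ne i}|n_{ij}|\frac{v_j}{v_i}.$$

**Corollary 2.2.** *Let $A$ and $M$ be $H_+$-matrices with*

$$\beta_i+\nu_i<\min\{b_{ii},m_{ii}\},\qquad i=1,\dots,n.\tag{2.11}$$

*Then*

$$\theta:=\max_i\frac{\nu_i+(n_{ii})_-}{b_{ii}-\beta_i}<1,$$

*and Method 1.1 is globally convergent for every positive diagonal $\Omega$ with*

$$\omega_i>\nu_i+\theta\beta_i-n_{ii},\qquad i=1,\dots,n.\tag{2.12}$$

**Proof.** Since $\min\{b_{ii},m_{ii}\}=b_{ii}-(n_{ii})_-$, we have $\theta<1$. By (2.11) and (2.12), $\nu_i+\theta\beta_i<g_i$. Choose $\theta'>\theta$ close to $\theta$, and then $\tau>0$ small, so that the numbers $t_i=\nu_i+\theta'\beta_i+\tau$ satisfy

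$$t_i\le g_i,\qquad t_i+(n_{ii})_-\le\theta'b_{ii}.$$

Then $t_j/g_j\le1$ and $h_jt_j\le\theta'$. It follows that

$$\sum_jG_{ij}t_jv_j\le(\theta'\beta_i+\nu_i)v_i<t_iv_i.$$

Lemma 1.1 gives $\rho(G)<1$. □

Corollary 2.2 contains Theorem 1.1. Under the hypotheses of that theorem, $|m_{ii}|>|n_{ii}|$ and $b_{ii}>0$ force $m_{ii}>0$. Also $\langle M\rangle Ve>0$, so $M$ is an $H_+$-matrix. Since $\langle B\rangle\ge\langle M\rangle-|N|$, we have $(\langle B\rangle+\langle M\rangle-|N|)Ve>0$, which is (2.11). Finally, (1.2) reads

$$\omega_i>\nu_i+\beta_i+(n_{ii})_-.$$

Thus (2.12) lowers the $i$th bound by $(1-\theta)\beta_i+(n_{ii})_+$.

We call $(\omega_i,b_{ii},m_{ii},\beta_i,\mu_i,\nu_i)$ the *data* of row $i$. Knowing these data is equivalent to knowing $\omega_i$ and the diagonal entries and weighted absolute row sums of $B$, $M$ and $N$ in that row. When $D_N=0$, no condition weaker than (2.12) guarantees convergence from these data alone.

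**Theorem 2.3.** *Let $A$ and $M$ be $H_+$-matrices satisfying (2.11), and let $D_N=0$. Suppose that (2.12) fails. Then there is a problem of order $4$, with $\Omega_1=V=I$, in which every row has the data of some row of the given problem and for which Method 1.1 is not globally convergent.*

**Proof.** Choose $r$ with $\omega_r\le\nu_r+\theta\beta_r$ and $s$ with $\theta=\nu_s/(b_{ss}-\beta_s)$. Let $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, $\widetilde\Omega=\operatorname{diag}(\omega_r,\omega_r,\omega_s,\omega_s)$ and

$$\widetilde M=\begin{bmatrix}b_{rr}I-(\mu_r-\beta_r)J&-\beta_rJ\\-(\mu_s-\beta_s)J&b_{ss}I-\beta_sJ\end{bmatrix},\qquad\widetilde N=\begin{bmatrix}-\nu_rJ&0\\-\nu_sJ&0\end{bmatrix}.$$

Since $0\le\mu_i-\beta_i\le\nu_i$, the four rows of the splitting $\widetilde A=\widetilde M-\widetilde N$ have the data of rows $r,r,s,s$. By (2.11), $\widetilde A$ and $\widetilde M$ are SDD with positive diagonals.

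Take $v=(1,1,0,0)^T$ and $p=\widetilde M^{-1}(\widetilde\Omega+\widetilde N)v$. By symmetry, $p_1=p_2$ and $p_3=p_4$. Cramer's rule gives

$$p_1=\frac{(b_{ss}-\beta_s)(\omega_r-\nu_r-\theta\beta_r)}{(b_{rr}-\mu_r+\beta_r)(b_{ss}-\beta_s)-\beta_r(\mu_s-\beta_s)}\le0,$$

where the denominator is positive because $\mu_i<b_{ii}$. Hence $v_ip_i\le0$ for all $i$. Lemmas 1.2 and 2.2 complete the proof. □

Theorem 2.3 is a worst-case statement. A particular problem may converge below the bound (2.12), and we do not claim optimality when $D_N\ne0$.

We close with four examples, all with $\Omega_1=I$.

**Example 2.1.** For $0<t<1$, take $\Omega=\omega I$ and the Gauss–Seidel splitting

$$A=\begin{bmatrix}1&t\\-t&1\end{bmatrix},\qquad M=\begin{bmatrix}1&0\\-t&1\end{bmatrix}.$$

Here $\rho(G)^2=t^2/\min\{1,\omega\}$, and the $(2,2)$ entry of $M^{-1}(\Omega+N)$ is $\omega-t^2$. By Theorem 2.2 and Lemma 2.2, the method is globally convergent if and only if $\omega>t^2$.

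Theorem 1.1 requires $\omega>t$ for every choice of $V$. For $\omega\le1$,

$$\det(I-\widehat T)=\frac{4\omega\,(\omega(1+\omega)-2t^2)}{(1+\omega)^3},$$

so (1.3) requires $\omega(1+\omega)>2t^2$. For $t=0.1$, these two criteria have thresholds $0.1$ and about $0.0196$, while Theorem 2.2 gives the exact value $0.01$.

**Example 2.2.** Let $A=\operatorname{tridiag}(1,4,1)$, $M=\operatorname{tridiag}(2,4,0)$, $V=I$ and $n\ge3$, as in [7, Example 2.2]. Then $\beta_i\le1$, $\nu_i\le2$ and $\theta=2/3$. Corollary 2.2 gives convergence whenever all $\omega_i>8/3$, compared with $\omega_i>3$ in [7].

**Example 2.3.** Let

$$A=\begin{bmatrix}1&-3\\0&1\end{bmatrix},\qquad M=A^T.$$

Both are $H_+$-matrices, but the splitting is not an $H$-splitting. Theorem 2.1 applies with $R=\operatorname{diag}(\frac14,1)$, $S=\operatorname{diag}(1,\frac14)$, $\gamma=1/11$ and $L^2=11$. It gives global convergence for every $\Omega\ge1452I$.

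No contraction argument for the iteration map can prove this. For every positive diagonal $\Omega$, we have $\det(\Omega+M)>0$ and $\det(A+M)=-5$. Therefore

$$(\Omega+M)^{-1}(\Omega-A)=I-(\Omega+M)^{-1}(A+M)$$

has an eigenvalue greater than $1$, and so $\rho(\widehat T)>1$. Moreover, the displayed matrix equals $\frac12(T_1-T_2)$, where $T_1$ and $T_2$ are the Jacobians of the iteration map on the positive and negative quadrants. In every operator norm, one of $T_1,T_2$ thus has norm greater than $1$.

**Example 2.4.** If $A$ and $M$ are positive definite, we may take $R=S=I$, and (2.7) becomes $\Omega\ge(6L^2/\gamma)I$. The constant $6$ cannot be replaced by any number below $2$. To see this, let $\gamma,s>0$ and

$$A=\begin{bmatrix}\gamma&-s\\s&\gamma\end{bmatrix},\qquad M=A^T,\qquad L^2=\gamma^2+s^2,\qquad\Omega=\omega I,\qquad\omega=\frac{2s^2}{\gamma}.$$

Choose $q$ so that $x^*>0$. Near $x^*$, identifying $\mathbb R^2$ with $\mathbb C$, each step multiplies the error by

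$$\frac{\omega-\gamma-3\mathrm is}{\omega+\gamma-\mathrm is},$$

which has modulus $1$. Hence the method does not converge from any $x^{(0)}\ne x^*$ close to $x^*$. Finally, $\omega\gamma/L^2\to2$ as $s/\gamma\to\infty$.
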